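# Which Tail Makes Q-learning Overestimate? Ladder Heights in the Sutton/Barto Example with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive distributional double Q-learning sets its bias correction by looking at the upper half of the return distribution. We ask whether this is the half that matters when the agent chooses its own samples. We study Q-learning with step sizes $1/n$ in the Sutton/Barto example with $k$ identically distributed actions. Each action is tried once, then $uk$ visits with $\epsilon$-greedy exploration follow. For every reward law with finite positive variance we find the exact leading term of the overestimation, when first $k\to\infty$ and then $u\to\infty$ and $\epsilon\to0$ at any relative speed. For greedy exploration it is $2h\log(u)/u$ times the discount factor, where $h$ is the mean *descending* ladder height of the centred reward walk. An explicit factor describes the passage to a variance-driven regime as $\epsilon u$ grows. While $\epsilon u$ stays bounded, the law with the smaller left-truncated variance can be overestimated arbitrarily more, at equal mean and variance. For greedy exploration and power tails of index in $(1,2)$ we determine the decay exponent. It improves when weight is added to the upper tail.

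## 1 Introduction

Q-learning overestimates because it bootstraps from a maximum of noisy estimates (Thrun and Schwartz, 1993; van Hasselt, 2010). Birr et al., 2024 proposed to let distributional reinforcement learning decide where a correction is needed. Their algorithm ADDQ moves towards the double estimator at actions with a large left-truncated variance (LTV), the mean squared deviation above the median, a statistic used earlier by Mavrin et al., 2019. The reasoning is that a maximum responds only to upward fluctuations. Their tabular experiments use symmetric rewards, so they cannot tell the two halves of a distribution apart. This article asks which half drives the overestimation in their own test case, a Sutton/Barto example with many actions and $\epsilon$-greedy exploration.

The classical calculations treat the estimation errors of different actions as independent (Thrun and Schwartz, 1993; Lan et al., 2020). The closest quantitative result is in the later version of ADDQ (Döring et al., 2025, Proposition 2.1), which also replaces the LTV by the full variance. For Gaussian rewards, step sizes $1/n$ and a sufficiently exploratory schedule with $u$ samples per action on average, it bounds the bias from below by a multiple of $\sigma\sqrt{\log(k)/u}$. Li et al., 2026 simulate the dependence on $k$ under $\epsilon$-greedy exploration.

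It is also known that adaptive sampling changes the bias of sample means. Unlucky actions are abandoned, which is the hot stove effect of Denrell and March, 2001. Nie et al., 2018 and Shin et al., 2019 determine the sign of the resulting bias under monotonicity conditions. Bayati et al., 2020 analyse the regret of greedy play with many arms through the first time a sample mean falls below a threshold, an idea that we use as well. We are not aware of an earlier exact asymptotic formula for the overestimation under adaptive sampling.

We use the fluctuation theory of random walks, in the limit described in the abstract, to (i) compute the overestimation for all rewards with finite positive variance, (ii) show that the LTV can rank two reward laws in the wrong order by any factor, and (iii) find the decay exponent for greedy exploration and heavy tails.

Here is a small example. Let $E$ be standard exponential and consider two branches whose rewards are mirror images.

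| reward | mean | variance | LTV | ADDQ weight $\beta$ | $h$ |
|---|---|---|---|---|---|
| $E-1$ | 0 | 1 | 1 | 0.25 | 1/2 |
| $1-E$ | 0 | 1 | 0.094 | 0.75 | 1 |

The weights come from rule (3) of Birr et al., 2024, evaluated at the true return distributions. A smaller $\beta$ means a stronger correction, so the rule corrects the first branch more. By Theorem 1, greedy Q-learning asymptotically overestimates the second branch twice as much, given equally many visits.

## 2 Problem setting and heuristics

We use the stochastic branch of Example 6.7 in Sutton and Barto, 2018. In state $A$ the action "left" pays $0$ and leads to state $B$. State $B$ has $k$ actions. Each ends the episode and pays an independent copy of a non-constant reward $R$ with mean $\mu$. Thus $Q^*(A,\text{left})=\gamma\mu$. Throughout, Q-learning is run as follows:

1. Every action in $B$ is tried once to initialise its Q-value.
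2. The $n$-th update of an entry has step size $1/n$. In $B$ the initial sample counts as the first update.
3. At each later visit to $B$, the agent plays a uniformly chosen action with probability $\epsilon\in[0,1)$. Otherwise it plays a greedy action, with ties broken by the smallest index.

Steps $s=0,1,\dots$ count the visits to $B$ after initialisation, so the policy in $A$ plays no role.

Put $X=R-\mu$ and let $(S_n)$ be the random walk with increments distributed as $X$. As in Shin et al., 2019, we draw all rewards in advance, giving action $a$ its own copy $(S_{a,n})$ of the walk. Let $N_a(s)$ be the number of samples of $a$ before step $s$, so that $N_a(0)=1$. Then

$$M_s:=\max_a Q_s(B,a)-\mu=\max_a\frac{S_{a,N_a(s)}}{N_a(s)}.$$

The entry in $A$ averages its targets. After $t$ visits,

$$Q_t(A,\text{left})-Q^*(A,\text{left})=\gamma\Delta_t,\qquad \Delta_t:=\frac1t\sum_{s<t}M_s .$$

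We study $\Delta_t$ at $t=\lfloor uk\rfloor$. Following the categorical definition of Birr et al., 2024, we write $\mathrm{LTV}(R)=\mathbb E[((R-m)^+)^2]$, where $m$ is the smallest median.

The answer is expressed through the ladder epochs

$$\tau_-=\inf\{n\ge1:S_n\le0\},\qquad \tau_+=\inf\{n\ge1:S_n>0\}.$$

With $\Pi_w$ an independent Poisson variable of mean $w$, define

$$h=-\mathbb E[S_{\tau_-}],\qquad \Gamma(w)=\mathbb E[\min\{\tau_+,1+\Pi_w\}].$$

**Why descending ladder heights appear.** The following picture is not used in the proofs. A greedy agent keeps playing an action until its sample mean falls below a small positive level. Most actions are therefore dropped near their first descending ladder epoch, with an average deficit of $h$. The noise of all samples together sums to almost zero. The few actions still in play must then hold a surplus of about $hk$, which puts the level near $h/u$. An action can stay above this level for up to about $u^2$ samples. For each $1\ll n\ll u^2$, the actions that reach $n$ samples contribute about $hk/n$ to $\sum_sM_s$. Summing over $n$ gives $2hk\log u$. Exploration restarts dropped actions and multiplies their average deficit by $\Gamma(\epsilon u)$.

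## 3 Overestimation with finite variance

**Theorem 1.** *Suppose the rewards have variance $\sigma^2\in(0,\infty)$, and put*

$$b(u,\epsilon)=\frac{2h\,\Gamma(\epsilon u)}{u}\,\log\frac{u}{1+\epsilon u}.$$

*For every $\delta>0$ there is $\lambda_0$, depending only on $\delta$ and the reward law, such that*

$$\limsup_{k\to\infty}\ \mathbb E\big|\Delta_{\lfloor uk\rfloor}-b(u,\epsilon)\big|\le\delta\, b(u,\epsilon)$$

*for all $u>0$ and $\epsilon\in[0,1)$ with $u/(1+\epsilon u)\ge\lambda_0$.*

The condition says that $u$ is large and $\epsilon$ is small. It does not restrict $\epsilon u$, the expected number of exploration steps per action. The reward law may be discrete and needs no higher moments. The proof is in Appendix A.

The constants are easy to read with classical facts about ladder variables.

**Proposition 2.** *Suppose $\sigma^2\in(0,\infty)$.*

*(i) We have $1\le\Gamma(w)\le1+w$, and $h\Gamma(w)\sim\sigma\sqrt{2w/\pi}$ as $w\to\infty$.*

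*(ii) The constant $h$ is a weighted average of the mean excess losses $e(y)=\mathbb E[-X-y\mid X\le-y]$ over those $y\ge0$ with $\mathbb P(X\le-y)>0$.*

*(iii) If $X$ has no atoms, then $h(X)\,h(-X)=\sigma^2/2$. If it is also symmetric, then*

$$h=\frac{\sigma}{\sqrt2},\qquad \Gamma(w)=e^{-w}\sum_{j\ge0}\frac{(2j+1)!}{4^j\,j!^3}\,w^j.$$

The two ends of Theorem 1 are therefore

$$b\sim\frac{2h\log u}{u}\quad(\epsilon u\to0),\qquad\qquad b\sim2\sigma\sqrt{\frac{2\epsilon}{\pi u}}\,\log\frac1\epsilon\quad(\epsilon u\to\infty).$$

The variance, used by Döring et al., 2025, is the right statistic once every action has been explored many times. Before that, the ladder height decides.

## 4 Which half of the distribution matters

For symmetric rewards without atoms and with a unique median, Proposition 2 gives $h=\sqrt{\mathrm{LTV}}$. In that case the LTV measures exactly the right thing. Without symmetry it can point in the opposite direction.

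**Corollary 3.** *Fix $w_0\ge0$ and $K>1$.*

*(i) There are two reward laws with equal mean and equal finite variance such that $\mathrm{LTV}_1\le\mathrm{LTV}_2/K$, while $b_1(u,\epsilon)\ge K\,b_2(u,\epsilon)$ whenever $\epsilon u\le w_0$ and $u>1+w_0$.*

*(ii) If $\mathbb P(X<-y)=\frac12e^{-y}$ for all $y\ge0$ and $\sigma^2<\infty$, then $h=1$, whatever the upper half of the law is. Such laws can have arbitrarily large LTV.*

*Proof.* For $\theta\in(0,1]$, let $X_\theta$ equal $\theta E$ with probability $1/(1+\theta^2)$ and $-E/\theta$ otherwise. It has mean $0$ and variance $2$. Its median is non-negative and its excess over the median is exponential, so $\mathrm{LTV}=\theta^2$. Its mean excess loss is constantly $1/\theta$, so $h=1/\theta$. By Proposition 2(i), the laws of $X_\theta$ and $X_1$ prove (i) once $1/\theta\ge K(1+w_0)$.

In (ii) the mean excess loss is constantly $1$. The upper half may be any law on $(0,\infty)$ with mean $1$ and finite variance, and the LTV is half of its second moment. $\square$

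Along the family $X_\theta$ we have $h=1/\sqrt{\mathrm{LTV}}$, with mean and variance held fixed. The values of $h$ in the introduction follow similarly: $1-E$ has constant mean excess loss $1$, and Proposition 2(iii) gives $h(E-1)=1/2$.

## 5 Overestimation with heavy tails

With infinite variance, the balance of the two tails changes the rate as well as the constant.

**Theorem 4.** *Suppose that*

*(i) exploration is greedy, that is $\epsilon=0$,*

*(ii) $x^\alpha\mathbb P(X>x)\to c_+$ and $x^\alpha\mathbb P(X<-x)\to c_-$ as $x\to\infty$, with $\alpha\in(1,2)$ and $c_++c_->0$.*

*Put*

$$\varrho=\frac12+\frac1{\pi\alpha}\arctan\Big(\frac{c_+-c_-}{c_++c_-}\tan\frac{\pi\alpha}2\Big),\qquad \kappa=\frac{\alpha-1}{\alpha\varrho}.$$

*Then for every $\delta>0$ and all sufficiently large $u$,*

$$\lim_{k\to\infty}\mathbb P\big(u^{-\kappa-\delta}\le\Delta_{\lfloor uk\rfloor}\le u^{-\kappa+\delta}\big)=1.$$

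Since $\tan(\pi\alpha/2)<0$, the exponent $\kappa$ increases strictly with $c_+/(c_++c_-)$, from $\alpha-1$ to $1$. For a fixed $c_->0$, a heavier upper tail makes the overestimation vanish *faster*.

For $\alpha=3/2$, the exponent is $1/2$ if only the lower tail is heavy, $2/3$ if both are equally heavy, and $1$ if only the upper tail is heavy. In the last case the LTV is infinite, yet the exponent is the same as for Gaussian rewards. The proof is in Appendix B.

## 6 Summary and limitations

In the many-action Sutton/Barto example with small $\epsilon$, the overestimation of Q-learning is governed first by the descending ladder height and later by the variance. The left-truncated variance determines neither. Both $h$ and $\Gamma$ are functions of the reward law, so a distributional agent has the information needed to estimate them.

The results concern one-table Q-learning, whose bias the ADDQ weights are meant to track. We do not compute the bias of the two-table algorithm. The actions are identically distributed, and the limit $k\to\infty$ is taken first. Theorem 1 has no explicit error rate, so it gives no numerical guarantee for a setting such as $k=300$, $\epsilon=0.1$. We ran no simulations. Whether weights based on $h\Gamma$ improve ADDQ in practice is left open.

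## A Proofs in the finite variance setting

We compare the interacting actions with independent ones that stop at a fixed threshold, once from above and once from below. The two thresholds are close on a logarithmic scale, so the two bounds have the same leading term.

**Remark 5** (Notation and short recap). Constants $c,C>0$ depend only on the reward law and may change from line to line. "With high probability" (w.h.p.) and $o_{\mathbb P}$ refer to $k\to\infty$ with everything else fixed.

For $\ell\ge0$, call an index $n\ge1$ *$\ell$-low* if $S_n\le\ell n$. Let $T_j^\ell$ be the $j$-th low index, $\tau_-^\ell=T_1^\ell$, and $\tau_+^\ell$ the first index that is not low. Put

$$p_n^\ell=\mathbb P(\tau_+^\ell>n),\qquad q_n^\ell=\mathbb P(\tau_-^\ell>n),\qquad \Gamma_j^\ell=\sum_{i=0}^jp_i^\ell,$$

$$F_j^\ell=\sum_{1\le n<T_{j+1}^\ell}\frac{S_n^+}{n},\qquad \Phi_j^\ell=\mathbb E F_j^\ell .$$

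A subscript $a$ refers to the walk of action $a$. Note that $\Gamma(w)=\mathbb E\Gamma^0_{\Pi_w}$. This function is concave, because $\Gamma'(w)=\mathbb Ep^0_{1+\Pi_w}$ is non-increasing.

We use the following classical results.

**(R1)** (Feller, 1971, XII.7.) For $0\le z<1$,

$$\sum_{n\ge0}z^nq_n^\ell=\exp\sum_{n\ge1}\frac{z^n}n\mathbb P(S_n>\ell n),\qquad \sum_{n\ge0}z^np_n^\ell=\exp\sum_{n\ge1}\frac{z^n}n\mathbb P(S_n\le\ell n).$$

**(R2)** (Sparre Andersen's equivalence principle; Feller, 1971, XII.8.) Among the permutations of $n$ real numbers, as many have exactly $m$ positive partial sums as have their first maximal partial sum at index $m$. Apply this to the increments of $S_n-\ell n$ and reverse the first $m$ of them. If $V_n$ counts the low indices up to $n$ and primes denote an independent copy, then for $f\ge0$,

$$\mathbb E[f(S_{m+i});V_{m+i}=i]=\mathbb E[f(S_m+S_i');\ \tau_-^\ell>m,\ (\tau_+^\ell)'>i].$$

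**(R3)** (Spitzer, 1960; Feller, 1971, XII.7 and XVIII.5.) If $\sigma^2\in(0,\infty)$, then $\chi=\sum_n\frac1n(\mathbb P(S_n>0)-\frac12)$ converges, and

$$h=\frac{\sigma}{\sqrt2}e^{\chi},\qquad q_n^0\sim\frac{e^{\chi}}{\sqrt{\pi n}},\qquad p_n^0\sim\frac{e^{-\chi}}{\sqrt{\pi n}}.$$

In particular $\Gamma_j^0\asymp\sqrt{1+j}$ and $\Gamma(w)\asymp\sqrt{1+w}$.

**(R4)** (Kolmogorov–Rogozin inequality; Petrov, 1995, Chapter 2.) For $y\ge0$ we have $\mathbb P(0<S_n\le y)\le C(1+y)/\sqrt n$.

**(R5)** For a bounded stopping time $\tau$, Wald's identities give $\mathbb ES_\tau=0$ and $\mathbb ES_\tau^2=\sigma^2\mathbb E\tau$. For $\zeta\in(1,2]$ we have $\mathbb E|S_\tau|^\zeta\le2\,\mathbb E|X|^\zeta\,\mathbb E\tau$ (von Bahr and Esseen, 1965).

*Proof of Proposition 2.* The bounds in (i) are immediate from the definition. By (R3), $h\Gamma_j^0\sim\sigma\sqrt{2j/\pi}$, and averaging over $j=\Pi_w$ gives the asymptotics.

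For (ii), let $U(dy)=\sum_{m\ge0}\mathbb P(S_m\in dy,\tau_->m)$. Conditioning on the position before the ladder step gives

$$1=\int\mathbb P(X\le-y)\,U(dy),\qquad h=\int e(y)\,\mathbb P(X\le-y)\,U(dy).$$

For (iii), without atoms the constant $\chi$ changes sign under $X\mapsto-X$. In the symmetric case $\chi=0$, and (R1) gives $\sum_jz^j\Gamma_j^0=(1-z)^{-3/2}$. Hence $\Gamma_j^0=(2j+1)!/(4^jj!^2)$. $\square$

Let $Z_a(s)$ be the number of exploration steps before step $s$ that select action $a$. These counts are independent of all the walks.

**Lemma 6.** *Fix $u\ge0$, $\epsilon$ and $J\ge1$. Cut the first $t=\lfloor uk\rfloor$ steps into $J$ consecutive cells whose lengths differ by at most one. Let $\mathbf Z_a$ be the vector of exploration counts of action $a$ in these cells. If $f\ge0$ and $\mathbb Ef(\mathbf z,S)\le K(1+|\mathbf z|)$ for some $K$, then*

$$\frac1k\sum_af(\mathbf Z_a,S_a)\to\mathbb Ef(\boldsymbol\Pi,S)\quad\text{in probability,}$$

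*where $\boldsymbol\Pi$ has independent Poisson$(\epsilon u/J)$ entries and is independent of $S$.*

*Proof.* The count vectors of two actions converge jointly to two independent copies of $\boldsymbol\Pi$. By Chebyshev's inequality, the fraction of actions with $\mathbf Z_a=\mathbf z$ converges in probability to $\mathbb P(\boldsymbol\Pi=\mathbf z)$. Apply the law of large numbers within each class with $|\mathbf z|\le j$. The remaining classes have expected contribution at most $K\,\mathbb E[1+|\mathbf Z_1|;|\mathbf Z_1|>j]$. This tends to zero as $j\to\infty$, uniformly in $k$, since $|\mathbf Z_1|$ is binomial with bounded mean. $\square$

From now on write

$$w=\epsilon u,\qquad\lambda=\frac u{1+w},\qquad\ell_0=\frac{\sqrt{1+w}}u .$$

Then $\ell_0^2(1+w)=\lambda^{-2}$ and $\epsilon\le1/\lambda$.

**Lemma 7.** *There is $c_0>0$, depending only on the reward law, such that for $u\ge1$, w.h.p. $M_s>c_0\ell_0$ for all $s<t$.*

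*Proof.* Let $G_s=\sum_aS^+_{a,N_a(s)}$. Since $\sum_aN_a(s)=k+s$, we have $G_s\le(k+s)M_s^+$.

Put $g(x)=\mathbb E(x+X)^+-x^+$, which is non-negative by Jensen's inequality. The Doob decomposition of $G$ is

$$G_s=\sum_a\Big(S_{a,1}^++\sum_{1\le n<N_a(s)}g(S_{a,n})\Big)+Y_s .$$

The martingale $Y$ has increments of conditional variance at most $\sigma^2$, so $\max_{s\le t}|Y_s|=o_{\mathbb P}(k)$.

Fix an integer $0\le r\le u$. For $rk\le s<(r+1)k$ we have $N_a(s)\ge1+Z_a(rk)$. Using $g\ge0$ and Lemma 6, we get, uniformly over those $s$ that are below $t$,

$$G_s/k\ge\mathbb ES^+_{1+\Pi_{\epsilon r}}-o_{\mathbb P}(1).$$

The central limit theorem gives $\mathbb ES_n^+\ge c\sqrt n$, so the expectation is at least $c\sqrt{1+\epsilon r}$. Hence w.h.p. $M_s\ge c\sqrt{1+\epsilon r}/(2+r)$. This bound decreases in $r$, and at $r=u$ it is at least $c\ell_0/3$. There are only finitely many $r$. $\square$

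The next lemma concerns a single random walk. We prove it at the end of this appendix.

**Lemma 8.** *For each $\ell>0$ there is $K_\ell$ with $\Phi_j^\ell\le K_\ell(1+j)$ for all $j$. Moreover, with $L=\log\frac1{\ell^2(1+w)}$,*

$$\mathbb E\Phi^\ell_{\Pi_w}=(h+o(1))\,\Gamma(w)\,L\qquad\text{as }L\to\infty,$$

*uniformly in $\ell>0$ and $w\ge0$.*

*Proof of Theorem 1.* Write $b=b(u,\epsilon)$. Terms $o(1)$ refer to $\lambda\to\infty$.

**Step 1: Reduction to the actions that are played.** Let $\xi_s$ indicate that step $s$ is an exploration step. It is independent of $M_s$. At a greedy step, $M_s$ is the centred estimate of the action played. Therefore

$$(1-\epsilon)\,\mathbb E\sum_{s<t}M_s^2\le\sum_a\sum_{n\ge1}n^{-2}\,\mathbb E[S_{a,n}^2;N_a(t)>n].$$

Given the other walks and the exploration variables, $N_a(t)$ is a bounded stopping time for the walk of $a$. By (R5), each expectation on the right is at most $\sigma^2\mathbb EN_a(t)$. This gives

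$$\mathbb E\sum_{s<t}M_s^2\le\frac{2\sigma^2(k+t)}{1-\epsilon}.\tag{1}$$

In particular, the martingale $\sum_{s<t}(\xi_s-\epsilon)M_s$ is $o_{\mathbb P}(k)$.

Let

$$\Sigma=\sum_a\sum_{1\le n<N_a(t)}\frac{S_{a,n}^+}n .$$

This is the sum, over all steps, of the positive part of the centred estimate of the action played. On the event of Lemma 7, each such term is at most $M_s$, with equality at greedy steps. Hence w.h.p.

$$\Sigma\le t\Delta_t\le\frac{\Sigma+o_{\mathbb P}(k)}{1-\epsilon}.\tag{2}$$

**Step 2: Upper bound.** Take $\ell=c_0\ell_0$. On the event of Lemma 7, an action sitting at an $\ell$-low index is never greedy. It can leave that index only through exploration. So at most $Z_a(t)$ low indices lie below $N_a(t)$, which means

$$N_a(t)\le T^\ell_{a,Z_a(t)+1}.$$

By Lemma 6,

$$\Sigma/k\le\frac1k\sum_aF^\ell_{a,Z_a(t)}\to\mathbb E\Phi^\ell_{\Pi_w}.$$

Here $L=2\log\lambda-2\log c_0$. Lemma 8 and (2) show that w.h.p. $\Delta_t\le(1+o(1))b$.

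**Step 3: Lower bound.** Take $\ell'=\ell_0\log^2\lambda$, and call step $s$ *calm* if $M_s\le\ell'$. For large $\lambda$, w.h.p. all $M_s$ are positive and $\Delta_t\le2b$. Then at most $\theta t$ steps are not calm, where

$$\theta:=2b/\ell'\le C/\log\lambda .$$

We take $\lambda$ so large that $5\theta<1$.

At a calm step every action sits at an $\ell'$-low index. Suppose that

$$s_0<e_1<s_1<\dots<e_j<s_j<t,$$

where the steps $s_r$ are calm and the steps $e_r$ explore action $a$. Then $N_a(s_0),\dots,N_a(s_j)$ are $j+1$ distinct low indices, so

$$N_a(t)\ge T^{\ell'}_{a,j+1}.\tag{3}$$

The calm steps depend on the walks. To remove this dependence we use the cells of Lemma 6, with $J\ge2/\theta$ fixed. For large $k$, at most $2\theta J$ cells contain no calm step. Let $\mathcal I^*$ be the set of cells that have two neighbours, both containing a calm step. Then

$$|\mathcal I^*|\ge J-2-4\theta J\ge(1-5\theta)J .$$

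For any set $\mathcal I$ of cells, define $\nu_a(\mathcal I)$ as follows. If two exploration steps of action $a$ fall in the same or adjacent cells, it is $0$. Otherwise it is the number of exploration steps of $a$ in the cells of $\mathcal I$.

The steps counted by $\nu_a(\mathcal I^*)$ can be interlaced with calm steps from the neighbouring cells. If the count is $0$, a single calm step suffices. Thus (3) gives

$$\Sigma\ge\sum_aF^{\ell'}_{a,\nu_a(\mathcal I^*)}\ge\min_{|\mathcal I|\ge(1-5\theta)J}\ \sum_aF^{\ell'}_{a,\nu_a(\mathcal I)}.$$

The minimum runs over at most $2^J$ deterministic sets, and Lemma 6 applies to each of them.

In the Poisson limit, two points fall in the same or adjacent cells with probability at most $3w^2/(2J)$. Also, $\Phi_j^{\ell'}$ increases in $j$ and $\Phi^{\ell'}_{\Pi_w}$ is integrable. With $w'=(1-5\theta)w$ we obtain, w.h.p.,

$$\Sigma/k\ge\mathbb E\Phi^{\ell'}_{\Pi_{w'}}-\eta_J-o_{\mathbb P}(1),$$

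where $\eta_J\to0$ as $J\to\infty$ for fixed $u$ and $\epsilon$. Choose $J$ so that $\eta_J\le\theta ub$.

Concavity gives $\Gamma(w')\ge(1-5\theta)\Gamma(w)$. Furthermore,

$$\log\frac1{\ell'^2(1+w')}\ge2\log\lambda-4\log\log\lambda .$$

Lemma 8 and (2) now show that w.h.p. $\Delta_t\ge(1-o(1))b$.

**Step 4: Convergence in mean.** For $\lambda\ge\lambda_0$, Steps 2 and 3 give $|\Delta_t-b|\le\delta b$ w.h.p. By (1) and Jensen's inequality, $\mathbb E\Delta_t^2$ is bounded in $k$. The exceptional event therefore contributes nothing in the limit. $\square$

It remains to prove Lemma 8. The following estimate does not need finite variance and is used again in Appendix B. For $\ell>0$ the walk $S_n-\ell n$ has negative drift, so $\mathbb E\tau_-^\ell<\infty$. Put

$$H_\ell=\ell\tau_-^\ell-S_{\tau_-^\ell}\ge0,\qquad h_\ell=\mathbb EH_\ell=\ell\,\mathbb E\tau_-^\ell,\qquad d_m=\mathbb E[S_m;\tau_-^\ell>m].$$

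The second expression for $h_\ell$ is Wald's identity.

**Lemma 9.** *For $m\ge1$,*

$$d_m=\mathbb E[H_\ell;\tau_-^\ell\le m]-\ell\,\mathbb E[\tau_-^\ell;\tau_-^\ell\le m].\tag{4}$$

*If $\mathbb E|X|^\zeta<\infty$ for some $\zeta\in(1,2]$, then*

$$0\le d_m\le h_\ell\min\{1,\ 2\,\mathbb E|X|^\zeta\,\ell^{-\zeta}m^{1-\zeta}\}.\tag{5}$$

*Proof.* Equation (4) is the identity $\mathbb ES_{\tau_-^\ell\wedge m}=0$, and it implies $d_m\le h_\ell$. On $\{\tau_-^\ell>m\}$ we have $S_m>\ell m$. Hence

$$0\le d_m\le(\ell m)^{1-\zeta}\,\mathbb E|S_{\tau_-^\ell\wedge m}|^\zeta,$$

and (R5) finishes the proof. $\square$

*Proof of Lemma 8.* Note that $L\to\infty$ forces $\ell\to0$.

**Step 1: $h_\ell\to h$.** Almost surely $\tau_-^\ell=\tau_-$ for all small $\ell$, so $H_\ell\to-S_{\tau_-}$. We check uniform integrability.

Put $U_\ell(dy)=\sum_{m\ge0}\mathbb P(S_m-\ell m\in dy,\tau_-^\ell>m)$. By time reversal, this is the renewal measure of the strict ascending ladder heights of $S_n-\ell n$ (Feller, 1971, XII.2). There is $\eta>0$ such that, for all small $\ell$, a ladder step exceeds $\eta$ with probability at least $\eta$. Therefore

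$$U_\ell([r,r+1))\le U_\ell([0,1))\le C\qquad\text{for all }r\ge0.$$

For $x>0$ and small $\ell$ it follows that

$$\mathbb P(H_\ell>x)=\int\mathbb P(X-\ell<-x-y)\,U_\ell(dy)\le C\sum_{r\ge0}\mathbb P(X<1-x-r).$$

The right side does not depend on $\ell$, and it is integrable in $x$ because $\sigma^2<\infty$.

**Step 2: Comparison of $\Gamma_j^\ell$ and $\Gamma_j^0$.** Clearly $p_i^\ell\ge p_i^0$ and $q_m^\ell\le q_m^0$. Let $v_n=\mathbb P(0<S_n\le\ell n)$. By (R1), the generating function of $p^\ell$ is that of $p^0$ multiplied by $\exp\sum_nz^nv_n/n$. All coefficients are non-negative, so

$$\Gamma_j^\ell\le\Gamma_j^0\exp\sum_{n\le j}\frac{v_n}n .$$

By (R4), $v_n\le\min\{v_n,Cn^{-1/2}\}+C\ell\sqrt n$. Each $v_n$ tends to zero with $\ell$. Dominated convergence yields

$$\Gamma_j^0\le\Gamma_j^\ell\le\Gamma_j^0\exp\big(\omega(\ell)+C\ell\sqrt j\big),\tag{6}$$

where $\omega(\ell)\to0$ as $\ell\to0$. Since $p_i^\ell$ is non-increasing in $i$, for $i\le\ell^{-2}$ we get

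$$\Gamma_i^\ell\le C\sqrt{1+i},\qquad p_i^\ell\le\frac{C}{\sqrt{1+i}}.\tag{7}$$

Let $Y=\sqrt{(1+\Pi_w)/(1+w)}$. The Poisson moment generating function shows that $\mathbb Ee^{Y^2}$ is bounded uniformly in $w$. We also have $\Gamma^0_{\Pi_w}\le C\Gamma(w)Y$ and $\ell\sqrt{\Pi_w}\le e^{-L/2}Y$. Together with (6), this gives

$$\mathbb E\Gamma^\ell_{\Pi_w}=(1+o(1))\Gamma(w),\qquad\mathbb E[\Gamma^0_{\Pi_w};\Pi_w>L(1+w)]=o(\Gamma(w)).\tag{8}$$

**Step 3: Upper bound.** The events $\{n<T_{j+1}^\ell\}$ and $\{V_n\le j\}$ coincide. By (R2),

$$\Phi_j^\ell=\sum_{i=0}^j\ \sum_{\substack{m\ge0\\ m+i\ge1}}\frac{\mathbb E[(S_m+S_i')^+;\ \tau_-^\ell>m,\ (\tau_+^\ell)'>i]}{m+i}.\tag{9}$$

On the event in (9) we have $(S_m+S_i')^+\le S_m+\ell i$. Put $D_i=\sum_{m\ge1}d_m/(m+i)$. Since $\ell\sum_mq_m^\ell=h_\ell$,

$$\Phi_j^\ell\le\sum_{i\le j}p_i^\ell\,(D_i+h_\ell).$$

Split the sum $D_i$ at $m=\ell^{-2}$ and use (5) with $\zeta=2$:

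$$D_i\le h_\ell\Big(\log^+\frac1{\ell^2(1+i)}+C\Big).$$

This proves the first claim of the lemma. For $L>0$ it also gives

$$D_i\le h_\ell\Big(L+\log^+\frac{1+w}{1+i}+C\Big).$$

By (7), $\sum_{i\le w}p_i^\ell\log\frac{1+w}{1+i}\le C\sqrt{1+w}$. For large $L$ we thus have

$$\Phi_j^\ell\le h_\ell(L+C)\,\Gamma_j^\ell+C\sqrt{1+w}.$$

Average over $j=\Pi_w$, and use Step 1 and (8).

**Step 4: Lower bound.** Fix $\delta\in(0,h/3)$ and let $j\le L(1+w)$, so that $j\le\ell^{-2}$. In (9) use $(S_m+S_i')^+\ge S_m+S_i'$. For $1\le i\le j$, the Cauchy–Schwarz inequality, (R5) and (7) give

$$\big|\mathbb E[S_i;\tau_+^\ell>i]\big|^2\le p_i^\ell\,\sigma^2\,\Gamma_i^\ell\le C .$$

By (R3), $\sum_{m\ge0}q_m^\ell/(m+i)\le C/\sqrt i$. Therefore

$$\Phi_j^\ell\ge\sum_{i\le j}p_i^0D_i-C\sqrt j .$$

Choose $m_0$ with $\mathbb E[-S_{\tau_-};\tau_-\le m_0]>h-\delta$. By Fatou's lemma, $\mathbb E[H_\ell;\tau_-^\ell\le m_0]>h-\delta$ for small $\ell$. Moreover $\mathbb E[\tau_-^\ell\wedge m]\le\mathbb E[\tau_-\wedge m]\le C\sqrt m$. So (4) gives

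$$d_m\ge h-\delta-C\ell\sqrt m\qquad\text{for }m\ge m_0.$$

Sum over $m_0\le m\le\ell^{-2}$ and discard the other terms, which are non-negative. For $i\le j$ and large $L$,

$$D_i\ge(h-\delta)\log\frac1{\ell^2(m_0+i)}-C\ge(h-\delta)\big(L-\log(m_0+L)\big)-C\ge(h-2\delta)L .$$

Since $\sqrt j\le C\Gamma_j^0$, we conclude that $\Phi_j^\ell\ge(h-3\delta)L\,\Gamma_j^0$ for all $j\le L(1+w)$, once $L$ is large. Average over $j=\Pi_w$ using (8), and let $\delta\to0$. $\square$

## B Proof in the heavy-tailed setting

*Proof of Theorem 4.* **Step 1: The time needed to reach a level.** We show that

$$\mathbb E\tau_-^\ell=\ell^{-1/\kappa+o(1)}\qquad\text{as }\ell\downarrow0.\tag{10}$$

Letting $z\uparrow1$ in (R1) gives

$$\log\mathbb E\tau_-^\ell=\sum_{n\ge1}\frac1n\,\mathbb P(S_n>\ell n).$$

Under (ii), $S_n/n^{1/\alpha}$ converges in law to a strictly stable variable. This limit has no atoms and is positive with probability $\varrho$ (Feller, 1971, XVII.5; Zolotarev, 1986, Chapter 2). Put $n_\ell=\ell^{-\alpha/(\alpha-1)}$, fix $\eta\in(0,1)$, and split the sum into three ranges.

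- For $n\le n_\ell^{1-\eta}$ we have $\ell n/n^{1/\alpha}\le\ell^\eta\to0$. So $\mathbb P(S_n>\ell n)$ is arbitrarily close to $\varrho$ once $n$ is large and $\ell$ is small. This range contributes $(\varrho+o(1))(1-\eta)\log n_\ell$.
- The range $n_\ell^{1-\eta}<n\le n_\ell^{1+\eta}$ contributes at most $2\eta\log n_\ell+1$.
- For larger $n$, (R5) gives $\mathbb P(S_n>\ell n)\le2\,\mathbb E|X|^\zeta\ell^{-\zeta}n^{1-\zeta}$ for every $\zeta\in(1,\alpha)$. This range contributes $O(\ell^{-\zeta}n_\ell^{-(1+\eta)(\zeta-1)})$, which is bounded if $\zeta$ is close enough to $\alpha$.

Letting $\eta\to0$ shows that $\log\mathbb E\tau_-^\ell\sim\varrho\log n_\ell=\kappa^{-1}\log(1/\ell)$. This is (10).

**Step 2: Comparison with a fixed threshold.** Fix $\eta>0$ and take $\ell=u^{-\kappa-\eta}$. By (10),

$$\mathbb E\tau_-^\ell=u^{1+\eta/\kappa+o(1)},$$

which exceeds $1+u$ for large $u$. The law of large numbers then gives $\sum_a\tau_{a,-}^\ell>k+t$ w.h.p.

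On this event $M_s>\ell$ for all $s<t$. Otherwise every action would have reached its first low index, which takes more than $k+t$ samples. Since play is greedy, no action moves past its first low index. Hence w.h.p.

$$\ell\le\Delta_t\le\frac1t\sum_aF_{a,0}^\ell .$$

Fix $\zeta\in(1,\alpha)$. By (5), splitting the sum at $m=\ell^{-\zeta/(\zeta-1)}$,

$$\Phi_0^\ell=\sum_{m\ge1}\frac{d_m}m=O\big(\ell\,\mathbb E\tau_-^\ell\,\log(1/\ell)\big).$$

The upper bound on $\Delta_t$ therefore converges in probability to $\Phi_0^\ell/u\le u^{-\kappa-\eta+\eta/\kappa+o(1)}$. As $\kappa\le1$, the choice $\eta=\kappa\delta$ gives both bounds of the theorem for all large $u$. $\square$
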